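\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title[Generic Polynomial Residual Networks Factor Uniquely]{Generic Polynomial Residual Networks \\ Factor Uniquely}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.} We ask how a residual network of arbitrary depth can compute the function of a shallower one. For a generic residual network with any polynomial activation of degree at least two, we prove that every factorization of its function into polynomial maps passes through its hidden states. A deeper residual network with the same function must then contain the original layers, in order and up to affine coordinate changes, and the layers between them must compose to affine maps. For unbiased networks whose activation vanishes to even order $s\geq 2$ at the origin, the extra layers are all zero. In this case we count the fiber at every depth, show that each extra layer contributes exactly $1/s$ as much to the learning coefficient as an original layer, and prove that least squares returns the true depth with a positive small-noise probability that does not depend on the number of extra layers.

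\section{Introduction}

Residual networks (ResNets) were designed so that surplus depth does no harm. A deep network can imitate a shallow one by copying its layers and letting the others compute the identity, and skip connections make this solution easy to express \cite{he}. We ask about the converse. If a \emph{student} ResNet of any depth computes the same function as a \emph{teacher} ResNet, must it be built in this way? A student might instead spread one layer of the teacher over many of its own, or reach the same output through unrelated hidden states.

Dahlgren, Marchetti and Kohn \cite{dmk} determined the generic fibers of polynomial ResNets for broad classes of activations, when student and teacher have equal depth. They recover the last layer from the terms of highest degree. This method does not apply to a deeper student, whose terms of highest degree cancel. Every such student lies in the degenerate locus, where the description of fibers is left open in \cite{dmk}.

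We answer the question for generic teachers of every depth and width, with or without biases, and for every polynomial activation of degree at least two (Section~\ref{sec:id}). No assumption is made on the weights of the student. The main step does not even require the student to be a ResNet: the hidden states of the teacher are, up to re-encoding, the only intermediate results of any polynomial computation of its function. To prove this, we show that the hidden states generate all intermediate fields of the extension defined by the network. A Jacobian determinant then forces the re-encodings used by a ResNet student to be affine.

Knowing the whole fiber lets us study learning with too many layers (Section~\ref{sec:sing}). For unbiased networks whose activation has no constant or linear term, one singular point of the neurovariety is exhibited in \cite{dmk}, and the singular locus is seen to be exposed for scalar quadratic networks of depth two. We show that every shallower network is a singular point. When the activation vanishes to even order, we prove exposedness for all depths and widths, and we compute the learning coefficient of singular learning theory \cite{watanabe} exactly.

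\section{Preliminaries}
\label{sec:pre}

Fix a width $d\geq1$ and a real polynomial $\sigma(z)=\sum_{k=0}^r a_kz^k$ of degree $r\geq2$. Activations and powers act on vectors coordinate by coordinate. A \emph{block} is a map
\[
B_{W,b}(x):=x+\sigma(Wx+b),\qquad W\in\R^{d\times d},\quad b\in\R^d .
\]
A parameter of depth $L\geq1$ is a tuple $\theta=(W_l,b_l)_{l=1}^L$. We write $\Theta_L$ for the space of these tuples in the \emph{biased} setting, and for the subspace where all $b_l=0$ in the \emph{unbiased} setting. \emph{Generic} means outside a proper Zariski-closed subset.

\begin{definition}
Put $B_l:=B_{W_l,b_l}$. The \emph{hidden states}, \emph{tails} and \emph{preactivations} of $\theta$ are
\[
f_l:=B_l\circ\dots\circ B_1,\qquad F_l:=B_L\circ\dots\circ B_{l+1},\qquad p_l:=W_lf_{l-1}+b_l,
\]
where $f_0$ and $F_L$ are the identity. The \emph{ResNet} of $\theta$ is $f_\theta:=f_L$. The parametrization $\psi_L(\theta):=f_\theta$ takes values in $\V_L:=\R[x_1,\dots,x_d]^d_{\leq r^L}$. Its image $\M_L$ is the \emph{neuromanifold}, and the Zariski closure $\overline{\M}_L$ is the \emph{neurovariety}.
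\end{definition}

\begin{definition}
A \emph{student} of $\theta$ is a parameter $\tilde\theta\in\Theta_M$, of any depth $M$, with $f_{\tilde\theta}=f_\theta$. Its data carry tildes. A layer of the student is \emph{essential} if its weight matrix is invertible. The possibly empty sequences of layers before, between and after the essential layers are its \emph{runs}.
\end{definition}

We will use some standard facts on polynomial maps $F\colon\C^d\to\C^d$. The \emph{number of sheets} of a dominant map is the field degree $[\C(x):\C(F)]$. It is the size of a general fiber and is multiplicative under composition. A \emph{polynomial automorphism} is a polynomial map with a polynomial inverse; its Jacobian determinant is a nonzero constant.

Write $\bar F$ for the homogeneous component of $F$ of top degree. We call $F$ \emph{base-point-free} if $\bar F$ vanishes only at $0\in\C^d$. Then $\bar F$ is surjective, so $\deg(G\circ F)=\deg G\cdot\deg F$ for every nonzero polynomial map $G$. A block with invertible weight matrix is base-point-free, and so is every composition of such blocks.

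\begin{enumerate}
\item[(A)] Let $(G_t)$ be a family of base-point-free maps of degree $e\geq2$, depending polynomially on a point $t$ of a Zariski-open subset of an affine space. The map $(t,x)\mapsto(t,G_t(x))$ is finite, and by B\'ezout's theorem each fiber has $e^d$ points counted with multiplicity. The sets
\[
Z_j:=\{(t,y):\#G_t^{-1}(y)\leq e^d-j\}
\]
are Zariski-closed. The set $Z_1$ is the image of $\{\det DG_t(x)=0\}$. Hence it is a hypersurface, and so is its slice at each $t$, the \emph{branch locus} of $G_t$.
\item[(B)] Let $F$ be base-point-free of degree $e\geq2$. Outside its branch locus $\Delta$ it is a connected covering. Its \emph{monodromy group} acts transitively on a general fiber and coincides with the Galois group of the normal closure of $\C(x)/\C(F)$. We call $y$ a \emph{simple value} of $F$ if $\#F^{-1}(y)=e^d-1$. The local monodromy at a simple value is generated by one transposition. See \cite{harris} for both statements.
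\item[(C)] The group $\pi_1(\C^d\setminus\Delta)$ is generated by conjugates of small loops around general points of the components of $\Delta$.
\end{enumerate}

\section{Identifiability across depths}
\label{sec:id}

We state three results, in order of increasing precision. The first concerns arbitrary polynomial factorizations, the second ResNet students, and the third gives exact fibers. The first two hold in both the biased and the unbiased setting, for every activation of degree $r\geq2$.

\begin{theorem}\label{thm:factor}
Let $\theta\in\Theta_L$ be generic. Suppose that $f_\theta=h\circ g$ for polynomial maps $g\colon\R^d\to\R^m$ and $h\colon\R^m\to\R^d$. Then
\[
g=\iota\circ f_l
\]
for some $0\leq l\leq L$ and some polynomial map $\iota\colon\R^d\to\R^m$ that has a rational left inverse. If $m=d$, then $\iota$ is a polynomial automorphism.
\end{theorem}

The theorem applies to each hidden state of any polynomial network computing $f_\theta$, whatever its widths, depth and activations. For the next statement, a \emph{scaled permutation matrix} is a square matrix $Q$ with exactly one nonzero entry in each row and column, and $Q^{[r]}$ is its entrywise $r$th power.

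\begin{theorem}\label{thm:student}
Let $\theta\in\Theta_L$ be generic. Every student of $\theta$ has exactly $L$ essential layers $k_1<\dots<k_L$, and each of its $L+1$ runs composes to an invertible affine map. Moreover,
\[
\tilde p_{k_l}=Q_l\,p_l+q_l,\qquad \tilde f_{k_l}=Q_l^{[r]}f_l+c_l\qquad(1\leq l\leq L)
\]
for scaled permutation matrices $Q_l$ and vectors $q_l,c_l\in\R^d$.
\end{theorem}

One generic set of teachers serves for all student depths at once. In general the matrices $Q_l$ cannot be dispensed with (Example~\ref{ex:cubic}). They reduce to signs for even monomials of degree at least four, and for unbiased networks with activation
\begin{equation}\label{eq:act}
\sigma(z)=a_sz^s+\dots+a_rz^r,\qquad 2\leq s\leq r,\quad a_sa_r\neq0 .
\end{equation}
Let $\Sigma$ be the group of diagonal sign matrices if $\sigma$ is an even function, and let $\Sigma:=\{I\}$ otherwise. A \emph{padding} of $\theta$ is obtained by replacing each $(W_l,b_l)$ by $(D_lW_l,D_lb_l)$ with $D_l\in\Sigma$, and inserting layers $(0,0)$ at arbitrary positions.

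\begin{theorem}\label{thm:fiber}
Let $\theta\in\Theta_L$ be generic.
\begin{enumerate}
\item[(i)] In the unbiased setting with activation \eqref{eq:act}, the students of $\theta$ are exactly the parameters obtained from some $(D_lW_l)_{l=1}^L$, $D_l\in\Sigma$, by inserting sequences of blocks that compose to the identity.
\item[(ii)] If in addition $s$ is even, the students are exactly the paddings of $\theta$.
\item[(iii)] In the biased setting with $\sigma(z)=z^r$ and $r\geq4$ even, the students are exactly the paddings of $\theta$.
\end{enumerate}
In cases \textup{(ii)} and \textup{(iii)}, the fiber $\psi_M^{-1}(f_\theta)$ has $\binom ML|\Sigma|^L$ elements for every $M\geq L$.
\end{theorem}

\subsection{Comparison with earlier work}

For $M=L$, Theorem~\ref{thm:fiber} recovers \cite[Thm.~3.3]{dmk} and the even case of \cite[Cor.~3.4]{dmk}. Identifiability among networks of unknown depth is known for activations such as $\tanh$ \cite{fefferman,vb}. Those proofs read the architecture off the complex singularities of the network function, and polynomials have none.

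Both the skip connection and the nonlinearity are needed for Theorem~\ref{thm:factor}. A plain layer $\sigma(Wx+b)$ with $W$ invertible can be evaluated one neuron at a time, in any order, which gives $2^d$ inequivalent intermediate results. In a linear ResNet, any invertible matrix and its inverse can be absorbed into consecutive layers; see \cite{arditi} for the effect on training.

The study of polynomial decompositions through monodromy goes back to Ritt \cite{ritt}. In one variable, iterates of generic polynomials have iterated wreath products as Galois groups \cite{odoni,juul}, and iterates of simply branched rational functions of degree at least four decompose uniquely \cite{pakovich}. Our group-theoretic step is of this classical kind. In several variables, \cite{fgp} studies the recovery of generic homogeneous factors of prescribed degrees. These results do not cover ResNets, since blocks form a family of dimension at most $d^2+d$, however large $r$ is. What is new here is that this small family already has the required branching, for every $\sigma$, and that its members are rigid under polynomial changes of coordinates.

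\subsection{Proof of the main theorems}

We first make the genericity assumption explicit.

\begin{definition}\label{def:simple}
A base-point-free map is \emph{simply branched} if a general point of every component of its branch locus is a simple value. A parameter $\theta$ is \emph{simple} if
\begin{enumerate}
\item every $W_l$ is invertible,
\item every block $B_l$ is simply branched, and
\item every tail $F_l$ with $0\leq l<L$ has a simple value.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:generic}
In both the biased and the unbiased setting, a generic parameter is simple.
\end{proposition}

\begin{theorem}\label{thm:fields}
If $\theta$ is simple, the only fields between $\C(f_\theta)$ and $\C(x)$ are
\[
\C(f_L)\subset\dots\subset\C(f_1)\subset\C(f_0).
\]
\end{theorem}

We now deduce Theorems~\ref{thm:factor}--\ref{thm:fiber} for every simple $\theta$, and then prove Theorem~\ref{thm:fields}. Proposition~\ref{prop:generic} is proved in Section~\ref{sec:generic}.

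\begin{proof}[Proof of Theorem~\ref{thm:factor}]
We have $\C[f_\theta]\subset\C[g]\subset\C[x]$, so Theorem~\ref{thm:fields} gives $\C(g)=\C(f_l)$ for some $l$. Since $f_l$ is finite, each coordinate of $g$ is integral over $\C[f_l]$. This ring is a polynomial ring, hence integrally closed in $\C(f_l)$. Therefore $g=\iota\circ f_l$ with $\iota$ polynomial. The map $\iota$ is unique because $f_l$ is dominant, so it is real. The equality of fields provides its rational left inverse.

If $m=d$, the coordinates of $g$ are algebraically independent, so $\C[g]$ is integrally closed as well. The coordinates of $f_l$ are integral over $\C[f_\theta]\subset\C[g]$ and thus lie in $\C[g]$. Hence $\C[g]=\C[f_l]$, and $\iota$ is an automorphism.
\end{proof}

Runs can compute automorphisms of arbitrarily large degree. The next lemma shows that no nonlinear automorphism can be moved across an essential layer. It requires no genericity.

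\begin{lemma}\label{lem:rigid}
Let $B=B_{W,b}$ and $\tilde B=B_{\tilde W,\tilde b}$ have invertible weight matrices, and suppose that $\tilde B\circ\alpha=\beta\circ B$ for polynomial automorphisms $\alpha,\beta$. Then $\alpha$ and $\beta$ are affine. Moreover,
\[
\tilde W\alpha(x)+\tilde b=Q(Wx+b)+q
\]
for a scaled permutation matrix $Q$ and a vector $q$, and the linear part of $\beta$ is $Q^{[r]}$.
\end{lemma}

\begin{proof}
Put $z:=Wx+b$ and $u:=\tilde W\alpha(x)+\tilde b$. By the chain rule, $(\det D\tilde B)\circ\alpha=c\det DB$ for a constant $c\neq0$. Since $DB=I+\diag(\sigma'(z))W$, expanding both sides in principal minors gives
\[
\sum_{S\subset\{1,\dots,d\}}\det\tilde W_{S,S}\prod_{i\in S}\sigma'(u_i)
=c\sum_{S\subset\{1,\dots,d\}}\det W_{S,S}\prod_{i\in S}\sigma'(z_i).
\]
All $u_i$ and $z_i$ are nonconstant. On each side, the term with $S=\{1,\dots,d\}$ is therefore nonzero and has larger degree than every other term. Thus
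\[
(r-1)\sum_i\deg u_i=(r-1)d .
\]
Every $u_i$ has degree one, so $\alpha$ is affine. Comparing top components shows that $\prod_i\bar u_i^{\,r-1}$ is proportional to $\prod_i\bar z_i^{\,r-1}$. By unique factorization, $u=Qz+q$ with $Q$ a scaled permutation matrix.

It follows that $\tilde B\circ\alpha$ has degree $r$ and top component $Q^{[r]}\bar B$. As $B$ is base-point-free of degree $r$, the map $\beta$ has degree one and linear part $Q^{[r]}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Let $\tilde\theta$ be a student of depth $M$. By Theorem~\ref{thm:factor}, each of its hidden states has the form
\[
\tilde f_k=\alpha_k\circ f_{l(k)}
\]
with $\alpha_k$ a polynomial automorphism. Here $l(0)=0$, $l(M)=L$, and $\alpha_0,\alpha_M$ are the identity. The block $\tilde B_k$ is dominant and has $r^{d(l(k)-l(k-1))}$ sheets.

An essential block has $r^d$ sheets. Any block satisfies $\tilde B_k(x+v)=\tilde B_k(x)+v$ for $v\in\ker\tilde W_k$. It therefore induces a map of degree at most $r$ on $\C^d/\ker\tilde W_k$, whose fibers are in bijection with those of $\tilde B_k$. By B\'ezout's theorem, a nonessential block thus has at most $r^{d-1}$ sheets. Hence $l(k)-l(k-1)$ is one at essential layers and zero elsewhere. There are exactly $L$ essential layers $k_1<\dots<k_L$, and since $f_{l-1}$ is dominant,
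\begin{equation}\label{eq:square}
\tilde B_{k_l}\circ\alpha_{k_l-1}=\alpha_{k_l}\circ B_l .
\end{equation}
Lemma~\ref{lem:rigid} shows that $\alpha_{k_l-1}$ and $\alpha_{k_l}$ are affine, and it gives the formulas for $\tilde p_{k_l}$ and $\tilde f_{k_l}$. With $k_0:=0$ and $k_{L+1}:=M+1$, the runs compose to the affine maps
\begin{equation}\label{eq:runs}
U_l=\alpha_{k_{l+1}-1}\circ\alpha_{k_l}^{-1},\qquad 0\leq l\leq L.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fiber}]
The listed parameters are clearly students. For the converse, take a student and keep the notation of the previous proof.

(i) Every block fixes the origin and has differential $I$ there. The same then holds for every $\alpha_k$, so those that are affine equal the identity. By \eqref{eq:square} and \eqref{eq:runs}, $\tilde B_{k_l}=B_l$ and every run composes to the identity. Corresponding rows $\tilde w$ of $\tilde W_{k_l}$ and $w\neq0$ of $W_l$ satisfy $\sigma(\tilde wx)=\sigma(wx)$. The top components give $\tilde w=\pm w$, and the minus sign is possible only if $\sigma$ is even.

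(ii) The component of degree $s$ of a composition of blocks with weights $V_1,\dots,V_j$ is
\begin{equation}\label{eq:lowest}
a_s\big((V_1x)^s+\dots+(V_jx)^s\big).
\end{equation}
For even $s$, this vanishes only if all $V_i$ are zero.

(iii) The affine map $U_l(y)-y$ is the sum of the $r$th powers of the preactivations of the run, viewed as functions of its input $y$. Its coordinates are nonnegative on $\R^d$, so it is a constant vector $t_l\geq0$. These preactivations are then bounded polynomials, hence constant. Going through the run in order, we see that all its weight matrices vanish and that $t_l$ is the sum of the $r$th powers of its biases.

Set $P_l:=Q_l^{[r]}$, $P_0:=I$ and $c_0:=0$. The recursion at layer $k_l$ reads
\[
P_l\,p_l^r+P_lf_{l-1}+c_l=(Q_lp_l+q_l)^r+P_{l-1}f_{l-1}+c_{l-1}+t_{l-1}.
\]
The coordinates of $p_l$ are algebraically independent, and $f_{l-1}$ is an invertible affine function of them. The terms of degree $r-1\geq2$ in $p_l$ give $q_l=0$. The remaining terms give $P_l=P_{l-1}$ and $c_l=c_{l-1}+t_{l-1}$. Thus $P_l=I$, which means $Q_l\in\Sigma$, and $f_{\tilde\theta}=f_\theta+t_0+\dots+t_L$. So all $t_l$ vanish, and with them all $c_l$ and all biases in the runs. Finally, $\tilde f_{k_l-1}=f_{l-1}$ and $\tilde p_{k_l}=Q_lp_l$ yield $(\tilde W_{k_l},\tilde b_{k_l})=(Q_lW_l,Q_lb_l)$.

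Since the $W_l$ are invertible, different positions or signs give different paddings. This proves the count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
We use induction on $L$, the case of no layers being trivial. By (B) and (C), the monodromy group of the simply branched map $B_1$ is transitive and generated by transpositions. It is therefore the full symmetric group on $r^d$ letters.

Let $\Omega$ be a normal closure of $\C(x)/\C(f_\theta)$. Its Galois group $\Gamma$ acts transitively on the set $\Phi$ of $\C(f_\theta)$-embeddings of $\C(x)$ into $\Omega$, which we identify with a general fiber of $f_\theta$. An intermediate field $\mathbb K$ defines a $\Gamma$-invariant partition of $\Phi$, by restriction to $\mathbb K$. By Galois theory, $\mathbb K\subset\mathbb K'$ exactly when the partition of $\mathbb K'$ refines that of $\mathbb K$. Call two elements \emph{siblings} if they lie in the same part for $\C(f_1)$. These sibling classes have $r^d\geq2$ elements.

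We claim that $\Gamma$ contains every transposition of two siblings. Since $f_\theta=F_0$ has a simple value, $\Gamma$ contains some transposition $(a\,b)$. If $a$ and $b$ were not siblings, it would fix another sibling of $a$. It would then preserve the class of $a$, although it sends $a$ to $b$. So they are siblings. The stabilizer of their class is conjugate to $\operatorname{Gal}(\Omega/\C(f_1))$, and acts on the class as the monodromy group of $B_1$. Conjugating $(a\,b)$ by this stabilizer gives all transpositions in that class. Transitivity gives those in the other classes, proving the claim.

Now let $\mathbb K\neq\C(x)$ be an intermediate field. Each part $X$ of its partition has at least two elements. Let $a\in X$, let $b\neq a$ be a sibling of $a$, and choose $c\in X\setminus\{a\}$. Either $b=c$, or the element $(a\,b)$ of $\Gamma$ fixes $c$ and so preserves $X$. In both cases $b\in X$. Thus every part is a union of sibling classes, that is, $\mathbb K\subset\C(f_1)$. The extension $\C(f_1)/\C(f_\theta)$ is the one defined by the simple parameter $(W_l,b_l)_{l=2}^L$, and the induction hypothesis applies.
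\end{proof}

\subsection{Proof of genericity}
\label{sec:generic}

In this subsection parameters are complex. This suffices, because a proper Zariski-closed subset of the complex parameter space cannot contain the real one. We start with one block, using the tangent hyperplane argument familiar from projective duality \cite[Ch.~1]{gkz}.

\begin{lemma}\label{lem:block}
For generic $W$ and every $b$, the block $B_{W,b}$ is simply branched. In particular, it has a simple value.
\end{lemma}

\begin{proof}
For a matrix $A$, put $G_A(z):=\sigma(z)+Az$. If $A=W^{-1}$, then $B_{W,b}(x)=G_A(Wx+b)-Ab$. So it suffices to treat $G_A$ for generic $A$.

The finite map $\mathcal G(A,z):=(A,G_A(z))$ has Jacobian determinant $\det(A+\diag\sigma'(z))$. This polynomial is irreducible, since the automorphism $(A,z)\mapsto(A+\diag\sigma'(z),z)$ identifies it with the determinant of a matrix of variables. Let $\mathcal R$ be its zero set, so that $Z_1=\mathcal G(\mathcal R)$ is an irreducible hypersurface.

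Let $(A,y)$ be a general point of $Z_1$, and let $(A,z)\in\mathcal R$ lie above it. By finiteness, $(A,z)$ is a general point of $\mathcal R$. In suitable local analytic coordinates, $\mathcal G$ has the form $(t_1^m,t_2,t_3,\dots)$ there, and $m=2$ because the Jacobian determinant is reduced. The image of the differential of $\mathcal G$ is then the tangent hyperplane of $Z_1$ at $(A,y)$. This differential is
\[
(\dot A,\dot z)\mapsto\big(\dot A,\ \dot Az+DG_A(z)\dot z\big).
\]
If $\ell\neq0$ satisfies $\ell^\top DG_A(z)=0$, the tangent hyperplane therefore has the equation
\[
\ell^\top\dot y=\ell^\top\dot Az .
\]
The hyperplane determines the pair $(\ell,\ell z^\top)$ up to a common scalar, and hence determines $z$. So exactly one critical point lies above $(A,y)$, and it has multiplicity two.

Thus $Z_2$ is a proper closed subset of $Z_1$, and $\dim Z_2\leq d^2+d-2$. For generic $A$, its slice has dimension at most $d-2$, and is empty if $d=1$. It then contains no component of the branch locus of $G_A$.
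\end{proof}

The next lemma carries a simple value through one more layer. Its dimension count relies on the skip connection.

\begin{lemma}\label{lem:append}
Let $F$ be base-point-free with a simple value $u$. For generic $W$, the point $B_{W,0}(u)$ is a simple value of $B_{W,0}\circ F$.
\end{lemma}

\begin{proof}
Write $B_W:=B_{W,0}$. Let $\Delta$ be the branch locus of $F$ and $n$ its number of sheets. We show that, for generic invertible $W$,
\begin{enumerate}
\item[(a)] the point $B_W(u)$ has $r^d$ distinct preimages under $B_W$, and
\item[(b)] none of them other than $u$ lies in $\Delta$.
\end{enumerate}
The fiber of $B_W\circ F$ then has $(n-1)+(r^d-1)n=r^dn-1$ points, as required.

Condition (a) is Zariski-open by (A), so one example suffices. Take $W=wI$. We need that, for each coordinate $c$ of $u$, the polynomial $t+\sigma(wt)-c-\sigma(wc)$ has no multiple root. At a multiple root, $z:=wt$ satisfies
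\[
\sigma'(z)=-1/w,\qquad \sigma(z)-z\sigma'(z)=c+\sigma(wc).
\]
As $w\to0$, the first equation forces $|z|\to\infty$. The second keeps $z$ bounded, because $\sigma(z)-z\sigma'(z)$ has degree $r$. So (a) holds for small $w\neq0$.

For (b), fix $v\neq u$ and consider the polynomial $\phi_v(w):=\sigma(wv)-\sigma(wu)$ in a row vector $w$. The equation $B_W(v)=B_W(u)$ says that the rows $w_i$ of $W$ satisfy
\[
\phi_v(w_i)=u_i-v_i\qquad(1\leq i\leq d).
\]
If $\phi_v$ is constant, it equals $\phi_v(0)=0$, and there is no solution because $u\neq v$. Otherwise each row is confined to a hypersurface, and the solutions $W$ form a set of dimension $d^2-d$. The pairs $(v,W)$ with $v\in\Delta\setminus\{u\}$ and $B_W(v)=B_W(u)$ thus form a set of dimension at most $(d-1)+(d^2-d)<d^2$. A generic $W$ occurs in none of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Conditions (1) and (2) of Definition~\ref{def:simple} are generic by Lemma~\ref{lem:block}. Tails are themselves ResNets, so it remains to show that a generic ResNet of any given depth has a simple value. Lemmas~\ref{lem:block} and~\ref{lem:append} provide one unbiased example with invertible weights, which serves for both settings.

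Apply (A) to the family $(f_\theta)$ over the parameters with invertible weights. By the example, some irreducible component $Z$ of $Z_1$ is not contained in $Z_2$. The set $Z\setminus Z_2$ has dimension $\dim\Theta_L+d-1$, and its slices have dimension at most $d-1$. Its projection to the parameter space is therefore dominant, and contains a nonempty Zariski-open set.
\end{proof}

\subsection{Limits of identifiability}

Three examples, all with $d\geq2$, show that the hypotheses and conclusions above cannot simply be tightened.

\begin{example}
Let $\sigma(0)=0$, and let $E_{ij}$ denote the matrix units. Then $B_{I,0}=B_{E_{11},0}\circ\dots\circ B_{E_{dd},0}$; compare \cite[Ex.~3.15]{dmk}. A teacher with identity weights thus has a student with no essential layer. This teacher is nondegenerate and strongly layer-independent in the sense of \cite{dmk}, so those conditions do not suffice once the depth may grow.
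\end{example}

\begin{example}
If $\sigma$ is an odd function, the blocks $B_{tE_{12},0}$ and $B_{-tE_{12},0}$ are mutually inverse for every $t\in\R$. The fiber $\psi_M^{-1}(f_\theta)$ is then infinite for $M\geq L+2$.
\end{example}

\begin{example}\label{ex:cubic}
Let $\sigma(z)=z^3$ and allow biases. Since $(t+1)^3+(t-1)^3-2t^3=6t$, three blocks compute any shear $x_i\mapsto x_i+cx_j$ with $i\neq j$. Hence runs compute all of $\mathrm{SL}_d(\R)$. Let $Q$ be a scaled permutation matrix of determinant one. Then $P:=Q^{[3]}$ has determinant one, and
\[
B_{W,b}=P^{-1}\circ B_{QWP^{-1},\,Qb}\circ P .
\]
So every such $Q$ occurs in Theorem~\ref{thm:student}. At equal depth the generic fiber for this activation is a single point \cite[Cor.~3.4]{dmk}. Extra depth brings back neuron permutations and continuous rescalings of the kind found in plain networks.
\end{example}

\section{Singularities and learning}
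\label{sec:sing}

From now on, networks are unbiased and the activation has the form \eqref{eq:act}. Inserting zero layers gives inclusions $\M_L\subset\M_M$ for $L<M$. Our first statement extends \cite[Prop.~4.11]{dmk} from one point to all shallower networks.

\begin{proposition}\label{prop:sing}
For $M\geq2$, every point of $\overline{\M}_{M-1}$ is a singular point of $\overline{\M}_M$.
\end{proposition}

Fix an input distribution on $\R^d$ with a density and compact support, and equip polynomial maps with the associated $L^2$ inner product. For regression with standard Gaussian noise, the Kullback--Leibler divergence from a teacher $\theta$ is $K(\tilde\theta):=\frac12\|f_{\tilde\theta}-f_\theta\|^2$. The \emph{learning coefficient} $\lambda$ and its \emph{multiplicity} $m$ are characterized by
\[
\vol\{\tilde\theta\in\Theta_M:K(\tilde\theta)\leq\varepsilon\}\asymp\varepsilon^{\lambda}\big(\log\tfrac1\varepsilon\big)^{m-1}\qquad(\varepsilon\to0),
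\]
see \cite[Ch.~7]{watanabe}. Here $\asymp$ means that the ratio is bounded above and below by positive constants. The volume is taken for a prior with a continuous density that is positive on the fiber of $f_\theta$. In a regular model, $\lambda$ is half the number of parameters.

\begin{theorem}\label{thm:rlct}
Let $s$ be even, let $\theta\in\Theta_L$ be simple, and let $M\geq L$. The learning coefficient of the depth-$M$ model is
\[
\lambda=\frac{d^2}{2}\left(L+\frac{M-L}{s}\right),
\]
with multiplicity one.
\end{theorem}

Least squares amounts to finding a nearest point of the neuromanifold. A subset of $\M_M$ is \emph{exposed} if the targets with a nearest point in that subset form a set with nonempty interior; compare \cite{razor,dmk}.

\begin{theorem}\label{thm:exposed}
Let $s$ be even and let $\theta\in\Theta_L$ be simple. There is a number $\kappa\in(0,\frac12]$ with the following property. For every $M>L$ and a standard Gaussian vector $\xi\in\V_M$,
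\[
\lim_{\varepsilon\to0^+}\mathbb P\big(\text{all points of $\M_M$ nearest to $f_\theta+\varepsilon\xi$ lie in $\M_L$}\big)=\kappa .
\]
Nearest points always exist, and $\M_L$ is exposed in $\M_M$.
\end{theorem}

\begin{remark}
Learning coefficients are known exactly for deep linear networks \cite{aoyagi}. For plain monomial networks, Graziani \cite{graziani} computes them when the fiber contains no critical point, and gives an upper bound at certain critical points. In Theorem~\ref{thm:rlct} with $M>L$, every point of the fiber is critical. For convolutional ReLU networks with skip connections, Nagayasu and Watanabe \cite{nw} prove an upper bound that is independent of the number of surplus layers. Theorem~\ref{thm:rlct} shows that no such bound holds for the activations considered here.
\end{remark}

\subsection{Inserting a layer}

Let $\mathcal H$ be the space of homogeneous polynomial maps $\R^d\to\R^d$ of degree $s$. For $0\leq l\leq L$ and $H\in\mathcal H$, put
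\[
T^\theta_l[H]:=DF_l(f_l)\,H(f_l)\in\V_{L+1}.
\]
This is the first-order change of $f_\theta$ when the map $y\mapsto y+tH(y)$ is inserted after layer $l$. The case $l=L$ appears in \cite[Lem.~4.13]{dmk}, and insertion directions underlie the first-order criterion for depth saturation in \cite{liu}. We need that directions at different positions cannot cancel.

\begin{lemma}\label{lem:direct}
If all weight matrices of $\theta$ are invertible, the linear map
\[
\Lambda(\dot\theta,H_0,\dots,H_L):=D\psi_L(\theta)\dot\theta+\sum_{l=0}^LT^\theta_l[H_l]
\]
is injective on $\Theta_L\times\mathcal H^{L+1}$.
\end{lemma}

\begin{proof}
Let $H\neq0$. Since $\bar f_l$ is dominant and $\det D\bar F_l$ is a nonzero polynomial, the vector $D\bar F_l(\bar f_l)H(\bar f_l)$ is nonzero. Therefore
\[
\deg T_l^\theta[H]=(r^{L-l}-1)r^l+sr^l=r^L+(s-1)r^l .
\]
These degrees are distinct and exceed $r^L$, which bounds the degree of $D\psi_L(\theta)\dot\theta$. So all $H_l$ vanish on the kernel of $\Lambda$.

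The injectivity of $D\psi_L(\theta)$ is a case of \cite[Prop.~4.2]{dmk}, whose argument we recall. Suppose that $0=\dot f_L=\diag(\sigma'(p_L))\dot p_L+\dot f_{L-1}$. As $\dot p_L$ vanishes at the origin, a nonzero coordinate of $\dot p_L$ would give the first summand a degree above $(r-1)r^{L-1}\geq\deg\dot f_{L-1}$. Hence $\dot p_L=0$ and $\dot f_{L-1}=0$. This gives $\dot W_Lf_{L-1}=0$, so $\dot W_L=0$, and we conclude by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sing}]
Put $L:=M-1$, and let $\theta\in\Theta_L$ have invertible weights. Inserting the weight matrix $tV$ after layer $l$ gives a curve
\[
f_\theta+t^s\,T_l^\theta[a_s(Vy)^s]+O(t^{s+1})
\]
in $\M_M$. Substituting it into any equation of $\overline{\M}_M$ shows that the coefficient of $t^s$ lies in the Zariski tangent space at $f_\theta$, as in \cite[Lem.~4.12]{dmk}. The maps $(Vy)^s$ span $\mathcal H$, so this tangent space contains the image of $\Lambda$. Since $\dim\mathcal H\geq d^2$, its dimension is at least
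\[
Ld^2+(L+1)d^2>Md^2\geq\dim\overline{\M}_M .
\]
Thus $f_\theta$ is singular. Such points are Zariski-dense in $\overline{\M}_L$, and the singular locus is closed.
\end{proof}

\subsection{Proof of the learning theorems}

Let $s$ be even and $\theta$ simple. By Theorem~\ref{thm:fiber}, the fiber $\psi_M^{-1}(f_\theta)$ consists of finitely many paddings. Around each of them we use a chart $(\eta,V)$. Here $\eta\in\Theta_L$ is close to $\theta$ and collects the weights at the positions $k_1,\dots,k_L$, with the signs $D_l$ undone. The tuple $V$ is close to zero and collects the other $M-L$ weight matrices. Write $H_l(V):=a_s\sum_k(V_ky)^s$, where $k$ ranges over the positions between $k_l$ and $k_{l+1}$. Expanding the composition in $V$ gives
\begin{equation}\label{eq:expand}
\psi_M(\eta,V)=\psi_L(\eta)+S(\eta,V)+R(\eta,V),\qquad S(\eta,V):=\sum_{l=0}^LT_l^\eta[H_l(V)].
\end{equation}
The term $S$ is homogeneous of degree $s$ in $V$, and $R$ is a polynomial all of whose monomials have degree at least $s+1$ in $V$.

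\begin{lemma}\label{lem:estimate}
The map $\psi_M$ is proper. In each sufficiently small chart,
\[
\|\psi_M(\eta,V)-f_\theta\|\asymp|\eta-\theta|+|V|^s .
\]
\end{lemma}

\begin{proof}
The expression \eqref{eq:lowest} is homogeneous of degree $s$ in the weights and vanishes only when they are all zero. Its norm is therefore comparable to the $s$th power of the norm of the weights. Applied to the whole network, this proves properness. Applied to each $H_l$, it gives $\sum_l\|H_l(V)\|\asymp|V|^s$. By \eqref{eq:expand},
\begin{align*}
\psi_M(\eta,V)-f_\theta={}&\Lambda\big(\eta-\theta,H_0(V),\dots,H_L(V)\big)\\
&+O\big(|\eta-\theta|^2+|\eta-\theta||V|^s+|V|^{s+1}\big).
\end{align*}
By Lemma~\ref{lem:direct}, the first term has norm comparable to $|\eta-\theta|+|V|^s$. The error is of smaller order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rlct}]
By properness, the set $\{K\leq\varepsilon\}$ lies in the union of the charts once $\varepsilon$ is small. In each chart, Lemma~\ref{lem:estimate} places it between two sets of the form
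\[
\{|\eta-\theta|\leq c\,\varepsilon^{1/2}\}\times\{|V|\leq c\,\varepsilon^{1/(2s)}\}
\]
with constants $c>0$. The two factors have dimensions $Ld^2$ and $(M-L)d^2$. The volume is therefore comparable to $\varepsilon^\lambda$ for the stated $\lambda$.
\end{proof}

For the last theorem we replace the neuromanifold by a cone, in the manner of Chernoff \cite{chernoff}.

\begin{proof}[Proof of Theorem~\ref{thm:exposed}]
Properness makes $\M_M$ closed, so nearest points exist. Let $T$ be the image of $D\psi_L(\theta)$, and let $\pi$ be the orthogonal projection onto $T^\perp$. Define
\[
\mu(\xi):=\max\big\{\langle\pi\xi,\,T_l^\theta[a_se_i(v^\top y)^s]\rangle:\ 0\leq l\leq L,\ 1\leq i\leq d,\ |v|=1\big\},
\]
where $e_i$ is the $i$th standard basis vector. This function is convex and positively homogeneous. It depends only on the orthogonal projection of $\xi$ to $\V_{L+1}$, so $\kappa:=\mathbb P(\mu(\xi)<0)$ does not depend on $M$.

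By Lemma~\ref{lem:direct}, some linear functional vanishes on $T$ and sends each $T_l^\theta[H]$ to $-a_s^{-1}$ times the integral over the unit sphere of the sum of the coordinates of $H$. Since $s$ is even, the vector $\xi$ representing this functional has $\mu(\xi)<0$. So $\{\mu<0\}$ is a nonempty open convex cone that avoids the origin, and $0<\kappa\leq\frac12$. The set $\{\mu=0\}$ is its boundary and has measure zero.

Fix $\xi$ and let $\varepsilon\to0$. Consider any parameter minimizing the distance to $u:=f_\theta+\varepsilon\xi$. Its function lies within $2\varepsilon\|\xi\|$ of $f_\theta$. By Lemma~\ref{lem:estimate}, it is a point $(\eta,V)$ of one of the charts, and $|\eta-\theta|+|V|^s=O(\varepsilon)$. This estimate and the following ones are uniform over all minimizers. The residual $\rho:=u-\psi_M(\eta,V)$ is $O(\varepsilon)$. It is orthogonal to the image of $\partial_\eta\psi_M=D\psi_L(\theta)+o(1)$, so $\rho=\pi\rho+o(\varepsilon)$. With \eqref{eq:expand}, this yields
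\begin{equation}\label{eq:residual}
\rho=\varepsilon\,\pi\xi-\pi S(\theta,V)+o(\varepsilon).
\end{equation}

Suppose $\mu(\xi)<0$. Summing over the rows of the matrices in $V$ gives $\langle\pi\xi,S(\theta,V)\rangle\leq-c|V|^s$ for a constant $c>0$. The residual is also orthogonal to the derivative of $t\mapsto\psi_M(\eta,tV)$ at $t=1$, which is $sS(\theta,V)+o(1)|V|^s$. By \eqref{eq:residual},
\[
0=\varepsilon\langle\pi\xi,S(\theta,V)\rangle-\|\pi S(\theta,V)\|^2+o(\varepsilon)|V|^s\leq\big(-c+o(1)\big)\varepsilon|V|^s .
\]
For small $\varepsilon$ this forces $V=0$, so every nearest point lies in $\M_L$.

Suppose $\mu(\xi)>0$, with the maximum attained at $(l,i,v)$. Assume that a nearest point lies in $\M_L$. It is then the function of a minimizer with $M-L$ zero matrices. The matrices in $\eta$ are nonzero, so this minimizer has $V=0$, and $\rho=\varepsilon\pi\xi+o(\varepsilon)$. Inserting the weight matrix $te_iv^\top$ after layer $l$ of $\eta$ gives a point of $\M_{L+1}\subset\M_M$, and changes the squared distance to $u$ by
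\[
-2t^s\big\langle\rho,\,T_l^\eta[a_se_i(v^\top y)^s]\big\rangle+O(t^{s+1}).
\]
The inner product is $\varepsilon\mu(\xi)+o(\varepsilon)$. For small $\varepsilon$, a small $t>0$ therefore decreases the distance, a contradiction. So no nearest point lies in $\M_L$.

Dominated convergence gives the limit $\kappa$. The targets all of whose nearest points lie in $\M_L$ thus form a semialgebraic set of positive measure, and such a set has nonempty interior.
\end{proof}

\section{Conclusion}

The function of a generic polynomial ResNet determines its hidden states among all polynomial computations. A deeper ResNet can reproduce it only by reproducing each layer and spending the remaining depth on affine maps. For unbiased networks whose activation vanishes to even order, the remaining layers are zero, and this determines both their Bayesian cost and the probability that least squares switches them off.

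We have not classified the runs that compose to the identity when $s$ is odd, and we do not know the learning coefficient in that case. Nor do we know the exact set of teachers for which Theorem~\ref{thm:student} holds. A natural candidate for a sufficient condition is that every weight matrix is invertible and has no invariant coordinate subspace other than $0$ and $\R^d$.

\end{document}
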